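\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Vmin}{V_{\mathrm{Min}}}
\newcommand{\Vmax}{V_{\mathrm{Max}}}
\newcommand{\Reduce}{\mathsf{Reduce}}
\DeclareMathOperator*{\opt}{opt}
\DeclareMathOperator{\cost}{cost}

\title{A short correctness proof for the symmetric recursive algorithm for mean-payoff games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof that Ohlmann's symmetric recursive algorithm terminates and solves mean-payoff games, under his standing assumption that no cycle has weight zero. The proof applies one comparison lemma for potentials, backwards along the execution.
\end{abstract}

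\section{Introduction}

A mean-payoff game is played on a finite directed graph with integer weights.
Two players, Min and Max, build an infinite path, the owner of the current vertex choosing the next edge, and they compete over the long-run average of the weights.
Ehrenfeucht and Mycielski~\cite{EM79} showed that both have optimal positional strategies.
Classical algorithms for finding the sign of the value include those of Gurvich, Karzanov and Khachiyan~\cite{GKK88}, Zwick and Paterson~\cite{ZP96} and Brim et al.~\cite{BCDGR11}.
Recent preprints give deterministic quasipolynomial~\cite{OpenAI26} and even strongly polynomial algorithms (see~\cite{Comin26} and the references there).

Ohlmann~\cite{Ohlmann26} proposed a recursive algorithm which treats the two players alike.
Given a game with no cycle of weight zero, it returns the winning regions and a potential that certifies them.
Its main loop assigns values to vertices one at a time, using recursive calls to select the next vertex.
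The only correctness proof we know of is the original one, which identifies each assigned value with the value of an auxiliary energy-type game.
This takes optimal strategies in the auxiliary game, a different analysis of plays for each of the two selection rules, and a further lemma locating the minimum of a potential~\cite[Theorem~1 and Lemmas~2, 5, 6 and~7]{Ohlmann26}.

Our contribution is a proof of termination and correctness, under the same assumption, that needs no auxiliary game (Theorem~\ref{thm:main}).
The values matter only if the loop runs to completion, and then it is enough that they satisfy a local equation.
We check this equation from the last vertex treated to the first.
In this order, one application of a comparison lemma settles each selection, the two selection rules are exact duals, and all numbers are finite.
No determinacy theorem or other outside result is used.
With a few more lines, the argument also covers both optimisations of~\cite{Ohlmann26}, the second of which has the longest proof in that paper.

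The algorithm, its termination measure and the gluing argument (Lemma~\ref{lem:glue}) are Ohlmann's.
Potentials were brought to these games in~\cite{GKK88}, and Lifshits and Pavlov~\cite{LP06} studied them through systems of min-max equations.
The comparison lemma is a form of the classical discrete maximum principle, with the usual proof; see~\cite{MOS12} for other nonlinear equations on graphs.
What we add is the backward induction of Lemma~\ref{lem:main}.

We fix notation (Section~\ref{sec:prelim}), recall the algorithm (Section~\ref{sec:algo}) and prove the theorem (Section~\ref{sec:proofs}).
The rest is not needed for the theorem: we recover the original meaning of the values (Section~\ref{sec:values}), treat the optimisations and two of the three variants (Section~\ref{sec:optim}) and close with some remarks (Section~\ref{sec:discussion}).

\section{Preliminaries and background}\label{sec:prelim}

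A \emph{game} $G=(V,E,w)$ is a finite directed graph in which every vertex has an outgoing edge, with weights $w:E\to\Z$ and a partition $V=\Vmin\uplus\Vmax$.
We put $n=|V|$ and sometimes identify a game with its set of vertices.
As in~\cite{Ohlmann26}, \emph{we assume throughout that no simple cycle has weight zero}.
This is a standard normalisation: replacing $w$ by $(n+1)w-1$ keeps the positive simple cycles positive and makes all the others negative.

A player can \emph{force} an edge with a given property from a vertex $u$ if either that player owns $u$ and some edge leaving $u$ has the property, or the opponent owns $u$ and all edges leaving $u$ have it.
If Min can force one property from $u$ and Max can force another, then some edge leaving $u$ has both, namely the edge chosen by the owner of $u$.

A \emph{potential} is a map $f:V\to\Z$.
It defines a game $G_f$ on the same graph, with modified weights
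\[
    w_f(uv)=w(uv)+f(v)-f(u).
\]
Cycles have the same weight in $G$ and in $G_f$.
Let $\opt_{uv}$ denote the minimum over the edges leaving $u$ if $u\in\Vmin$, and the maximum if $u\in\Vmax$, and put
\[
    \Delta_f(u)=\opt_{uv}\, w_f(uv).
\]
So $\Delta_f(u)\leq0$ means that Min can force an edge with $w_f\leq0$ from $u$, and $\Delta_f(u)\geq0$ means that Max can force one with $w_f\geq0$.
The zero potential gives the two sets
\[
    N=\{u\mid\Delta_0(u)<0\}\qquad\text{and}\qquad P=\{u\mid\Delta_0(u)>0\}.
\]
To \emph{dualise} is to exchange the players and negate all weights and potentials; this exchanges $N$ and $P$.

A \emph{solution} of $G$ is a triple $(V^-,V^+,\phi)$, where $V=V^-\uplus V^+$ and $\phi$ is a potential, such that
\begin{itemize}
    \item from each vertex of $V^-$, Min can force an edge towards $V^-$ with $w_\phi\leq0$;
    \item from each vertex of $V^+$, Max can force an edge towards $V^+$ with $w_\phi\geq0$.
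\end{itemize}
A solution determines the winners.
Suppose that Min forces such edges forever from a vertex of $V^-$.
Any $n$ consecutive edges contain a simple cycle, so one of them has $w_\phi\leq-1$.
The partial sums of $w$ and of $w_\phi$ differ by a bounded amount, so the mean payoff is at most $-1/n$.
Dually, Max secures at least $1/n$ from $V^+$.
Hence $V^-$ and $V^+$ are the \emph{winning regions} of Min and Max.

The same strategies show that $V^-$ is the set of vertices from which Min can ensure, in $G_\phi$, that a negative edge occurs before any positive one, and dually for $V^+$.
These sets are called $ZN$ and $ZP$ in~\cite{Ohlmann26}, so the potentials occurring in solutions are exactly the \emph{reducing potentials} of that paper.
A game is \emph{reduced} if it has a solution with $\phi=0$.
To test this, compute $ZN$ by the usual backward search and check whether $(ZN,V\setminus ZN,0)$ is a solution.
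If $P$ or $N$ is empty then $G$ is reduced, with solution $(V,\varnothing,0)$ or $(\varnothing,V,0)$ respectively.

\section{Presentation of the algorithm}\label{sec:algo}

\paragraph*{Informal overview}

The algorithm looks for a potential $f$ such that $\Delta_f=0$ outside $N$.
Passing to $G_f$ then decreases $|N|+|P|$, which is progress towards a reduced game.
It builds $f$ on a growing set $F$, starting from $N$.
To extend $F$, it solves the rest of the game recursively, and lets a player who loses there take a best edge into $F$.
If Max wins a region from which Min has no such edge, then $f$ is abandoned, and that region is removed together with its attractor.

\paragraph*{Formal presentation}

The procedure $\Reduce(G)$ is as follows.

\begin{enumerate}
    \item\label{s:test} If $G$ is reduced, return its solution with potential $0$.

    \item\label{s:init} Assume that $|N|\leq|P|$; if not, dualise the remaining steps.
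    Set $F=N$ and $f=0$ on $F$.

    \item\label{s:back} While some $u\notin F$ has all its successors in $F$, add $u$ to $F$ with $f(u)=\opt_{uv}(w(uv)+f(v))$.

    \item\label{s:restart} If $F=V$, compute $(V^-,V^+,\psi)=\Reduce(G_f)$ and return $(V^-,V^+,f+\psi)$.

    \item\label{s:rec} Otherwise $H=G\setminus F$ is non-empty, and it is a game by step~\ref{s:back}.
    Compute $(H^-,H^+,\phi)=\Reduce(H)$.
    For each edge $uv$ from $H$ to $F$, let
    \[
        \cost(uv)=w(uv)+f(v)-\phi(u).
    \]
    \begin{enumerate}
        \item\label{s:min} If there are edges from $H^+\cap\Vmin$ to $F$, take one of minimal cost, say $uv$.
        Add $u$ to $F$ with $f(u)=w(uv)+f(v)$ and go to step~\ref{s:back}.

        \item\label{s:max} If $H^+$ is empty, take an edge $uv$ from $H^-\cap\Vmax$ to $F$ of maximal cost (one exists by Lemma~\ref{lem:escape}).
        Add $u$ to $F$ with $f(u)=w(uv)+f(v)$ and go to step~\ref{s:back}.

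        \item\label{s:attr} In the remaining case, set $A=H^+$ and $\alpha=\phi$ on $A$.
        While Max can force, in $G$, an edge towards $A$ from some $u\notin A$, add $u$ to $A$ with $\alpha(u)=w(uv)+\alpha(v)$.
        Here $uv$ is an edge towards $A$, chosen to minimise this sum if $u\in\Vmin$.

        Then compute $(V^-,V^+,\psi)=\Reduce(G\setminus A)$.
        Extend $\psi$ to $A$ by $\alpha+\delta$, where the integer $\delta$ is large enough that $w_\psi\geq0$ on all edges from $V\setminus A$ to $A$.
        Return $(V^-,V^+\cup A,\psi)$.
    \end{enumerate}
\end{enumerate}

This is the algorithm of~\cite[Section~3]{Ohlmann26}, where the variable $f$ is written $\sup\Sigma^N$.\footnote{Two details differ from the pseudocode printed in~\cite[Section~5]{Ohlmann26}. Step~\ref{s:restart} adds $f$ back to the returned potential, which is left implicit there. Step~\ref{s:test} checks every vertex, as the definition of a reduced game requires, whereas that pseudocode checks only $N\cup P$. The shortcut would misclassify a Max vertex with an edge of weight $0$ to a negative loop and an edge of weight $-1$ to a positive loop.}

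\begin{theorem}\label{thm:main}
    Let $G$ be a game with no simple cycle of weight zero.
    However the free choices above are made, $\Reduce(G)$ terminates and returns a solution of $G$, that is, the winning regions and a reducing potential.
\end{theorem}

\section{Proofs of the lemmas and the theorem}\label{sec:proofs}

We begin with the comparison lemma.

\begin{lemma}\label{lem:comp}
    Let $f$ and $g$ be potentials such that $\Delta_f(u)\leq0\leq\Delta_g(u)$ at every vertex $u$ with $f(u)<g(u)$.
    Then $f\geq g$ everywhere.
\end{lemma}

\begin{proof}
    Suppose that the maximum of $g-f$ is positive, and let $u$ attain it.
    From $u$, Min can force $w_f\leq0$ and Max can force $w_g\geq0$, so some edge $uv$ satisfies both.
    Then
    \[
        0\leq w_g(uv)-w_f(uv)=(g-f)(v)-(g-f)(u)\leq0.
    \]
    So $w_g(uv)=0$ and $v$ also attains the maximum.
    Continuing from $v$, we eventually close a simple cycle of weight zero, a contradiction.
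\end{proof}

The next three lemmas concern one call of $\Reduce$, and assume that its recursive calls in step~\ref{s:rec} return solutions.
The first is the heart of the proof.

\begin{lemma}\label{lem:main}
    If $F=V$ is reached, then $\Delta_f=0$ outside $N$.
\end{lemma}

\begin{proof}
    Values never change once assigned, so we let $f$ denote the final potential.
    We use induction in the reverse order of insertion into $F$.
    Let $u\notin N$, and assume that $\Delta_f=0$ at all vertices added after $u$.
    If $u$ was added in step~\ref{s:back}, then $\Delta_f(u)=0$ by construction.

    Suppose that $u$ was added in step~\ref{s:min}, through an edge $uv$ of cost $c$, and take $F$, $H$ and $\phi$ as they were just before.
    Define
    \[
        g=\phi+c\ \text{ on }H^+,\qquad g=f\ \text{ elsewhere}.
    \]
    Then $g(u)=f(u)$, and
    \begin{equation}\label{eq:sub}
        \Delta_g\geq0\quad\text{on }H^+.
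    \end{equation}
    Indeed, in $H$, Max can force from each vertex of $H^+$ an edge towards $H^+$ with $w_g=w_\phi\geq0$.
    The only further options that Min has in $G$ are edges $e$ from $H^+\cap\Vmin$ to $F$, and these satisfy $w_g(e)=\cost(e)-c\geq0$.

    A vertex where $f<g$ lies in $H^+\setminus\{u\}$, so it was added after $u$ and satisfies $\Delta_f=0\leq\Delta_g$.
    Lemma~\ref{lem:comp} gives $f\geq g$.
    Since $f(u)=g(u)$, we have $w_f\geq w_g$ on the edges leaving $u$, and so $\Delta_f(u)\geq\Delta_g(u)\geq0$.
    As $u\in\Vmin$ and $w_f(uv)=0$, we conclude that $\Delta_f(u)=0$.

    Step~\ref{s:max} is dual.
    With $g=\phi+c$ on $H^-$ and $g=f$ elsewhere, maximality of $c$ gives $\Delta_g\leq0$ on $H^-$.
    Lemma~\ref{lem:comp}, with $f$ and $g$ exchanged, gives $f\leq g$.
    Hence $\Delta_f(u)\leq\Delta_g(u)\leq0$, with equality because $u\in\Vmax$ and $w_f(uv)=0$.
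\end{proof}

Comparison also shows that step~\ref{s:max} is well defined.

\begin{lemma}\label{lem:escape}
    If $H^+$ is empty in step~\ref{s:rec}, then there is an edge from $H^-\cap\Vmax$ to $F$.
\end{lemma}

\begin{proof}
    Otherwise the Max vertices of $H$ keep all their edges in $H$.
    Since $H$ avoids $N$, we then have $\Delta_0\geq0$ throughout the game $H$.
    Since $H=H^-$, we also have $\Delta_{\phi-k}=\Delta_\phi\leq0$ throughout $H$, for every integer $k$.
    Lemma~\ref{lem:comp}, applied in $H$, gives $\phi-k\geq0$ for all $k$, which is absurd as $H$ is non-empty.
\end{proof}

The last lemma is the gluing argument of~\cite[Lemma~4]{Ohlmann26}, which we reprove.

\begin{lemma}\label{lem:glue}
    In step~\ref{s:attr}, $G\setminus A$ is a game and the returned triple is a solution of $G$.
\end{lemma}

\begin{proof}
    Outside the final set $A$, no Max vertex has an edge towards $A$, and every Min vertex has an edge avoiding $A$.
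    So $G\setminus A$ is a game.

    From each vertex of $A$, Max can force in $G$ an edge towards $A$ with $w_\psi=w_\alpha\geq0$.
    This holds on $H^+$ because Min has no edge from $H^+$ to $F$, and on the rest of $A$ by construction.
    For vertices outside $A$, passing from $G\setminus A$ to $G$ only adds edges from Min vertices to $A$, all with $w_\psi\geq0$.
    In $V^-$ Min can ignore them, and in $V^+$ they are of the kind that Max has to force.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    We use lexicographic induction on $(|V|,|N|+|P|)$, a pair which is unchanged by dualising.
    If $G$ is reduced, step~\ref{s:test} returns a solution.
    Otherwise $N$ and $P$ are both non-empty.

    The calls in step~\ref{s:rec} are on games with fewer vertices, as $F$ and $A$ are non-empty, so they terminate and return solutions.
    Steps~\ref{s:min} and~\ref{s:max} enlarge $F$, so eventually we reach step~\ref{s:attr} or we have $F=V$.
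    In the first case Lemma~\ref{lem:glue} applies.
    In the second, Lemma~\ref{lem:main} shows that $\Delta_f$ is non-zero at no more than $|N|<|N|+|P|$ vertices.
    By induction, the call on $G_f$ terminates with a solution $(V^-,V^+,\psi)$.
    Since $(w_f)_\psi=w_{f+\psi}$, the triple $(V^-,V^+,f+\psi)$ is a solution of $G$.
\end{proof}

\section{The values computed by the loop}\label{sec:values}

The comparison lemma also recovers the interpretation of $f$ in~\cite[Lemma~5]{Ohlmann26}, even when the loop is abandoned.
The $\sup\Sigma^N$-value of $u$, which we write $s(u)$, is the least $b\in\{0,1,\dots,\infty\}$ such that, from $u$, Min can keep all partial sums at most $b$ up to the first arrival in $N$ (or forever, if there is none).

\begin{proposition}
    At all times, $f=s$ on $F$.
\end{proposition}

\begin{proof}
    We have $s=0$ on $N$.
    For $u\notin N$, considering the first move gives $s(u)=\max(0,\opt_{uv}(w(uv)+s(v)))$.
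    The second term is at least $\Delta_0(u)\geq0$, so
    \[
        s(u)=\opt_{uv}\,(w(uv)+s(v)).
    \]
    Thus steps~\ref{s:init} and~\ref{s:back} assign the right values, and $\Delta_s=0$ at the vertices outside $N$ where $s$ is finite.
    Now suppose that $f=s$ on $F$, and that $u$ is about to be added through an edge $uv$ of cost $c$.

    In step~\ref{s:min}, let $g$ be $\phi+c$ on $H^+$, $f$ on $F$, and $0$ on $H^-$.
    Then~\eqref{eq:sub} holds as before, and $s<g$ is possible only on $H^+$.
    Lemma~\ref{lem:comp} remains valid when its first potential may take the value $+\infty$, since its proof only visits vertices where that potential is finite.
    So $s\geq g$, and $g(u)\leq s(u)\leq w(uv)+s(v)=g(u)$.

    In step~\ref{s:max}, $s$ is finite everywhere: it is finite on $F$, and until the play enters $F$, Min can keep $w_\phi\leq0$, which bounds the partial sums from above.
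    With $g=\phi+c$ on $H$ and $g=f$ on $F$, the dual comparison gives $s\leq g$, and $g(u)\geq s(u)\geq w(uv)+s(v)=g(u)$.
    In both cases the assigned value $g(u)$ equals $s(u)$.
\end{proof}

\section{Optimisations and variants}\label{sec:optim}

Theorem~\ref{thm:main} remains true under any combination of the following modifications from~\cite[Section~6]{Ohlmann26}.
For the two optimisations, only the proof of Lemma~\ref{lem:main} needs an addition.

\subsection{Optimisation: a larger initial set}

Let $S\supseteq N$ be such that, from each vertex of $S\setminus N$, Min can force an edge towards $S$ with $w\leq0$.
Ohlmann takes the largest such set.
In step~\ref{s:init} we may start from $F=S$, with $f=0$ on $S$.

The backward induction gives $\Delta_f=0\leq\Delta_0$ outside $S$, so $f\geq0$ by Lemma~\ref{lem:comp}.
On $S\setminus N$, where $f$ vanishes, this gives $\Delta_f\geq\Delta_0\geq0$, and the defining property of $S$ gives $\Delta_f\leq0$.

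\subsection{Optimisation: adding a set of vertices in one step}

In step~\ref{s:min}, let $c$ be the minimal cost, and let $g$ be $\phi+c$ on $H^+$ and $f$ on $F$.
Let $S\subseteq H^+$ be a non-empty set such that, from each vertex of $S$, Min can force an edge towards $S\cup F$ with $w_g\leq0$.
The basic algorithm takes $S=\{u\}$, and the optimised one takes the largest such set.
We may add all of $S$ to $F$, with $f=g$ on $S$, and dually in step~\ref{s:max}.

In the proof of Lemma~\ref{lem:main}, a vertex where $f<g$ now lies in $H^+\setminus S$, so it was added later, and again $f\geq g$.
Since $f=g$ on $S$, we get $\Delta_f\geq\Delta_g\geq0$ on $S$.
Since $f=g$ on $S\cup F$, the defining property of $S$ gives $\Delta_f\leq0$ on $S$.

\subsection{Variants: choosing a side and reusing potentials}

We never used the inequality $|N|\leq|P|$, so any rule may decide whether to dualise in step~\ref{s:init}.
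Also, step~\ref{s:rec} may call $\Reduce(H_\chi)$ for any potential $\chi$, such as one from an earlier call, and add $\chi$ to the resulting potential.
This is still a call on fewer vertices, and it still yields a solution of $H$.

\section{Discussion}\label{sec:discussion}

The proof explains the choice of an edge of extremal cost.
Shifting the recursively computed potential by that cost gives a bound on the final potential, from below on $H^+$ or from above on $H^-$, and the bound is attained at the selected vertex.
Since we assumed neither the existence of reducing potentials nor that of positional winning strategies, Theorem~\ref{thm:main} also reproves both for games without cycles of weight zero.

We make no claim about the lazy variant of~\cite[Section~6.5]{Ohlmann26}, which applies $f$ before $F=V$ and so gives the backward induction no starting point.
Nor do we address Ohlmann's question of whether the algorithm runs in subexponential time.

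\end{document}
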